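# Entropy Control Replaces Lipschitz Control in Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching fits a velocity along noised data and then samples along the learned flow. Standard error bounds connect the two paths through the Lipschitz constant of the learned field. We show that an entropy budget can take its place. Suppose the generated path retains the entropy of the data path, to leading order, and obeys crude bounds on its compression rate and first moment. For data with a density on a countable union of $C^1$ manifolds, a loss $\mathcal L$ then gives sampling error $\mathcal L^{1/2-o(1)}$ in probability. This exponent is optimal and does not depend on the dimension. For every bounded data law, we also determine to leading order how deep a low-entropy bottleneck must be before a sample can go wrong. On a $k$-dimensional manifold, a pointwise divergence bound with slack $\lambda$ gives exactly the exponent $1/(k+\lambda+1)$. In codimension at least two, every mode can be lost beyond that threshold.

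## 1 Introduction

Flow matching learns a velocity field $v$ by least squares along a path $\mu_t$ of noised data [2]. Sampling integrates $v$ and produces a second path $\nu_t$. The training loss does not see what $v$ does on sets of tiny $\mu_t$-measure, although the generated mass may concentrate there.

Maduabuchi [1] identified such low-entropy bottlenecks as a route to mode collapse and proposed a lower bound on the entropy rate
$$\tfrac{d}{dt}\mathcal H(\nu_t)=\mathbb E_{\nu_t}[\nabla\!\cdot v_t].$$
The same statistic has since been used as a diagnostic [10]. We ask what it guarantees about a trained sampler.

**Lipschitz bounds and divergence bounds.** Wasserstein estimates multiply $\sqrt{\mathcal L}$ by the exponential of an integrated, possibly one-sided, Lipschitz constant [3–6]. Stéphanovitch [5] controls this constant for weakly log-concave data, assumes that the learned field inherits the bound, and lists the manifold case as open. Already for two atoms, the exact field has Lipschitz constant of order $(1-t)^{-3}$. Chakraborty, Berthet and Bartlett [7] switch to a stochastic sampler to avoid Lipschitz assumptions.

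Total variation bounds are available when the divergence error is small in mean absolute value [9]. Cont [8] obtains a logarithmic modulus of stability from Sobolev, growth and compression bounds, in terms of an unweighted velocity error.

**Our idea: leaving the data path costs entropy.** A field with loss $\mathcal L$ can be badly wrong only on a set of probability about $\mathcal L$. To steer a fixed share of its samples through that set, the flow must first compress them by about $\log(1/\mathcal L)$ nats. We make this precise for individual trajectories. We then show that, when compression takes time, the average entropy detects it before it causes damage.

**Contributions.**

- **The square-root rate.** Under entropy control, the learned flow follows the exact flow down to noise level $\mathcal L^{1/2-o(1)}$ on manifold data. For arbitrary data of dimension at most $k$, the exponent is at least $1/(2\sqrt k)$ (Sec. 2.2).
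- **The critical bottleneck depth.** We give a non-asymptotic certificate for each sample, valid for every bounded data law (Sec. 2.3). A construction for every such law shows that its leading term is exact (Sec. 2.4).
- **Exact mode floors.** We compute the worst-case mass of each mode under a pointwise divergence bound. Modes of higher dimension are lost first (Sec. 2.5).

For a density on a compact manifold of dimension $1\le k\le d-2$, the results are as follows, with exponents up to $o(1)$.

| Constraint on the learned field | Finest noise level certified by loss $\mathcal L$ |
|---|---|
| Averaged entropy budget alone | none |
| $\nabla\!\cdot v_t\ge-(d+\lambda)/(1-t)$ | $\mathcal L^{1/(k+\lambda+1)}$ |
| Both, with a bounded first moment | $\mathcal L^{1/2}$ |

**Relation to earlier work (what is new).** The entropy budget comes from [1]. That paper prescribes the terminal law and weights the mismatch by the generated path. Here the terminal law is free and the loss is the usual training loss. We use none of its theorems.

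Several ingredients have precedents:

- Comparing flows along typical trajectories follows Crippa and De Lellis [11]. Expansive flows are studied in [12].
- The mean identity in Lemma A.1 is familiar from stochastic localization [13]. We need, and prove, a version along individual ODE trajectories.
- The link between divergence and local dimension appears in [14].
- Forcing agreement with a reference solution through an entropy inequality recalls weak–strong uniqueness [15].
- Moving mass in small droplets recalls the Euler sprays of [16].

**Roadmap.** Sec. 2 states the results. App. A studies the exact flow, App. B proves the certificate, App. C proves the square-root rate, and App. D constructs the collapsing fields.

## 2 Theory

### 2.1 Setup and notation

**Data path.** Let $X\sim P$ in $\mathbb R^d$, and let $G$ be an independent standard Gaussian, with density $\gamma$. Let $\mu_t$ be the law of $tX+(1-t)G$. The exact field is
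$$u_t(x)=\mathbb E[X-G\mid tX+(1-t)G=x].$$
We stop at noise level $\sigma\le e^{-2}$, that is, at time $t_\sigma=1/(1+\sigma)$. Put $\tau=\log(1/\sigma)$. Closed balls are written $\mathbb B(x,r)$, and $C$ denotes universal constants.

**Standing assumptions.**

- **(S1)** The support $S$ of $P$ lies in the unit ball.
- **(S2)** A *field* $v$ is defined for $t\in[0,t_\sigma]$, is piecewise continuous in $t$ and $C^1$ in $x$, and has $v_t(0)$ and $\nabla v$ bounded. These bounds are arbitrary and enter no estimate.

**Loss and tracking.** The excess flow-matching loss is
$$\mathcal L(v)=\int_0^{t_\sigma}\!\!\int|v_t-u_t|^2\,d\mu_t\,dt .$$
Let $x_t$ and $\hat x_t$ be the trajectories of $u$ and $v$ from the same seed $Z\sim\gamma$. Their laws are $\mu_t$ and $\nu_t$, and $\mathcal H(\rho)=-\int\rho\log\rho$. The *tracking event* is
$$\mathsf T_\eta=\{\,|\hat x_t-x_t|\le\eta(1-t)\ \text{ for all }t\le t_\sigma\}.$$
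The exact trajectory converges to a point $x_1\sim P$, and $\mathbb E|x_{t_\sigma}-x_1|\le(1+\sqrt d)\sigma$ (App. A.1). A tracking sample is therefore within $O_{\mathbb P}(\sigma)$ of an exact sample from $P$.

**Information and bottleneck depth.** The flow towards a single point has divergence $-d/(1-t)$, and no exact field has less. Define
$$J=\int_0^{t_\sigma}\Big(\nabla\!\cdot u_t(x_t)+\frac d{1-t}\Big)dt,\qquad 
\Lambda=\sup_{t\le t_\sigma}\ -\int_0^t\Big(\nabla\!\cdot v_r(\hat x_r)+\frac d{1-r}\Big)dr .$$
We call $\Lambda$ the *bottleneck depth* of the sample. The mean of $J$ is the mutual information $I=I(X;X+\sigma G)$. By Lemma A.2,
$$J=-\log P(\mathbb B(x_1,\sigma))+O_{\mathbb P}(1).\tag{1}$$

**Data classes.**

- $P$ is *manifold data* if it is carried by countably many disjoint Borel sets $E_i$, where each $E_i$ lies in an embedded $C^1$ submanifold and $P|_{E_i}$ has a density with respect to its volume. The dimensions may vary from $0$ to $d$, and the densities need no regularity.
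- $P$ has *dimension at most $k$* if $\limsup_{r\to0}\log P(\mathbb B(x,r))/\log r\le k$ for $P$-a.e. $x$. Every law has dimension at most $d$. When the limit exists, we call it $k(x)$.
- $S$ is *thin* if, for some $C_0$ and all $0<r\le R$, its part in any ball of radius $R$ is covered by $C_0(R/r)^{d-2}$ balls of radius $r$. Finite unions of compact $C^1$ manifolds of codimension at least two are thin.

### 2.2 Entropy control gives the square-root rate

Fix $\kappa,\lambda\ge0$ and $M<\infty$. We call $v$ *entropy-controlled* if the following hold.

- **(E1) Entropy budget.** $\mathcal H(\nu_t)\ge\mathcal H(\mu_t)-\kappa\tau$ for all $t\le t_\sigma$.
- **(E2) Compression rate.** $\mathbb E\,\Gamma\le\kappa\tau$, where $\Gamma=\int_0^{t_\sigma}\big(\nabla\!\cdot v_t(\hat x_t)+\frac{d+\lambda}{1-t}\big)_-dt$.
- **(E3) First moment.** $\mathbb E|\hat x_t|\le M$ for all $t\le t_\sigma$.

Condition (E1) is the integrated budget of [1], calibrated to the data path. Condition (E2) follows from the pointwise bound
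$$\nabla\!\cdot v_t\ge-\frac{d+\lambda}{1-t}.\tag{2}$$
The exact field of every $P$ satisfies (E1)–(E3) with $\kappa=\lambda=0$ and $M=1+\sqrt d$.

**Theorem 1 (Accuracy under entropy control).** *Let $\alpha_0=2$ if $P$ is manifold data, or let $\alpha_0=2\sqrt k$ if $P$ has dimension at most $k$, with $k\ge1$. For all $\alpha>\alpha_0$ and $\eta>0$,*
$$\limsup_{\sigma\to0}\ \sup_v\ \mathbb P(\mathsf T_\eta^c)\le C_1\kappa .$$
*The supremum is over entropy-controlled fields with $\mathcal L(v)\le\sigma^\alpha$, and $C_1$ depends only on $d$, $\lambda$ and $\alpha-\alpha_0$.*

*For the uniform law on a cube of any positive dimension, the conclusion fails for every $\alpha<2$ and $\eta<1$, even with $\kappa=\lambda=0$.*

*Proof sketch.* While a sample tracks, it can hardly expand more than its exact counterpart. Hence (E1) forces most samples to have nearly the correct volume. By (E2), they cannot be compressed dangerously during the next fixed fraction of logarithmic time, so they keep tracking. Finitely many such steps reach $t_\sigma$. The full proof is in App. C.

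**Interpretation.** If $\kappa\to0$, the failure probability tends to zero and $\nu_{t_\sigma}(A)\to P(A)$ whenever $P(\partial A)=0$. The slack $\lambda$ can be any fixed number without affecting the exponent. By comparison, Grönwall's inequality with $\|\nabla v_t\|\le L/(1-t)$ gives the error $\sigma^{-L}\sqrt{\mathcal L}$.

### 2.3 The depth of a harmful bottleneck

The next result places no constraint on $v$.

**Theorem 2 (Certificate for each sample).** *For every $P$, $\sigma$, field $v$ and $\eta\in(0,\frac12)$, outside an event of probability at most $\eta$,*
$$\Lambda+J\le\log\frac{\sigma}{\mathcal L(v)}-\rho\quad\Longrightarrow\quad\mathsf T_\eta,$$
*where*
$$\rho=\frac C{\sqrt\eta}\min\big\{\sqrt{\tau I},\ d^2\sqrt\tau\log\tau\big\}+C\log\frac{d\tau}\eta .$$

*Proof sketch.* Along a tracking trajectory, the generated density exceeds the data density by at most a constant times $e^{\Lambda+J}$. This transfers the loss to the generated path. Errors are then amplified by the posterior covariance, which we bound along the trajectory by the information still to be gained. The full proof is in App. B.

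For fixed $d$ and $\eta$ we have $\rho=o(\tau)$. By (1), a sample is safe when
$$\mathcal L\,e^{\Lambda}\le\sigma^{1+o(1)}P(\mathbb B(x_1,\sigma)).\tag{3}$$
With the first entry of the minimum, the ambient dimension appears only through $\log d$. The failure probability can also be made polynomially small.

**Corollary 1 (Power-law stability).** *Suppose $S$ can be covered by $O(\sigma^{-k})$ balls of radius $\sigma$. For small $\sigma$, every field satisfying (2) and $\mathcal L(v)\le\sigma^{2k+\lambda+C}$ has $\mathbb P(\mathsf T_\sigma^c)\le3\sigma$.*

### 2.4 Failure without entropy control

The threshold (3) is attained for every data law.

**Theorem 3 (Collapse beyond the critical depth).** *Let $d\ge2$, $\eta\in(0,\frac12)$, $\ell\ge3$ and $\mathcal L_0>0$. Let $\beta\ge0$ be continuous on $[0,t_\sigma]$, and put $\Lambda_0=\int_0^{t_{2\sigma}}\beta$. For every $P$ there is a field with*
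$$\mathcal L(v)\le\mathcal L_0,\qquad \nabla\!\cdot v_t\ge-\frac d{1-t}-\beta(t)\ \text{ everywhere},$$
*such that, outside an event of probability at most $\eta$,*
$$\Lambda_0+J\ge\log\frac\sigma{\mathcal L_0}+2\log\ell+C\log\frac{d\tau\log\ell}\eta\quad\Longrightarrow\quad|\hat x_{t_\sigma}-x_{t_\sigma}|\ge\ell\sigma .$$
*If $S$ is thin, $2\log\ell$ may be replaced by a constant depending on $d$ and $C_0$.*

*Proof sketch.* Pack the seeds into tiny balls and carry each along an exact trajectory without letting it expand. This costs almost nothing. The balls eventually occupy a fraction $e^{-J-\Lambda_0}$ of the local volume, so moving them is cheap. The full proof is in App. D.1.

The averaged budget alone is not a certificate, so Theorem 1 needs side conditions.

**Proposition 1.** *Let $d\ge2$ and $\eta\in(0,\frac12)$. For every $P$ and $\sigma$ there is a field with*
$$\mathcal L(v)\le\eta,\qquad\dot{\mathcal H}(\nu_t)\ge\dot{\mathcal H}(\mu_t)-\eta\ \text{ for a.e. }t,\qquad\nu_{t_\sigma}(\mathbb B(0,2))\le\eta .$$

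### 2.5 Mode coverage

**Corollary 2 (Exact mode floors).** *Let $d\ge2$, let $S$ be thin, and suppose $k(x)$ exists $P$-a.e. Fix $\alpha>0$ and $\lambda\ge0$ with $P\{x:k(x)+\lambda+1=\alpha\}=0$. Let $\mathcal V_\sigma$ be the set of fields satisfying (2) and $\mathcal L(v)\le\sigma^\alpha$. For every bounded Borel set $A$ with $P(\partial A)=0$,*
$$\lim_{\sigma\to0}\ \inf_{v\in\mathcal V_\sigma}\nu_{t_\sigma}(A)=P\{x\in A:\ k(x)+\lambda+1<\alpha\}.$$

Consider a thin $k$-dimensional manifold and $2<\alpha<k+\lambda+1$. The pointwise bound (2) allows every mode to vanish, and the collapsing fields also satisfy (E3). Adding the scalar budget (E1), with $\kappa\to0$, restores every mode to its correct mass.

### 2.6 Diagnostics and scope

**Diagnostics.** Conditions (E2) and (E3) are averages over generated trajectories. Integration by parts and Cauchy–Schwarz (App. A.1) give
$$\Big|\mathcal H(\mu_t)-\mathcal H(\nu_t)-\int_0^t\big(\mathbb E_{\mu_r}\nabla\!\cdot v_r-\mathbb E_{\nu_r}\nabla\!\cdot v_r\big)dr\Big|\le\sqrt{d\,\mathcal L(v)/\sigma}.\tag{4}$$
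The right side tends to zero in Theorem 1. Thus (E1) can be tested by comparing the mean divergence of $v$ on noised data and on generated samples, without knowing $u$.

**Scope.** The results concern the continuous-time ODE. Theorem 1 is asymptotic at fixed $P$ and controls the error in probability, not in $W_2$ or total variation. We do not claim that $2\sqrt k$ is optimal for fractal data.

## 3 Conclusion

At small training loss, a typical sample can leave the exact trajectory only through a low-entropy bottleneck, and (3) gives the critical depth. A pointwise divergence bound prevents this at an exponent that deteriorates with the dimension. On manifold data, adding a calibrated entropy budget restores the optimal square-root rate.

## Appendix

### A. The Exact Flow

#### A.1. Rescaled variables

Put $s=\log\frac t{1-t}$ and $y=x/(1-t)$, so that $t_\sigma$ corresponds to $s=\tau$. The trajectories become $Y_s$ and $\hat Y_s$, both starting from $Z$ at $s=-\infty$. Their velocities are $b_s(y)=t(y+u_t(x))$ and $\hat b_s(y)=t(y+v_t(x))$. Let $p_s,q_s>0$ be their densities. Then $p_s$ is the density of $e^sX+G$. With $w=\hat b-b$,
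$$\mathcal L(v)=\int_{-\infty}^\tau e^{-s}\!\int|w_s|^2p_s\,dy\,ds,\qquad \nabla\!\cdot\hat b_s\,ds=\Big(\nabla\!\cdot v_t+\frac d{1-t}\Big)dt.\tag{5}$$

Write $\langle\cdot\rangle$ for conditional expectation given $e^sX+G=y$. Then $b=\langle e^sX\rangle$. Set
$$\zeta=y-b=\langle G\rangle=-\nabla\log p_s,\quad V=e^sX-b=\zeta-G,\quad B=\langle VV^{\top}\rangle,\quad c=\langle|V|^2V\rangle .$$
Replacing $y$ by $y+h$ reweights the posterior by $e^{h\cdot V}/\langle e^{h\cdot V}\rangle$. Differentiation in a direction $a$ gives
$$\begin{gathered}\nabla b=B\succeq0,\qquad\partial_aB=\langle(a\cdot V)VV^\top\rangle,\qquad\nabla\operatorname{tr}B=c,\\ \partial_ac=\langle(a\cdot V)|V|^2V\rangle-2B^2a-(\operatorname{tr}B)Ba .\end{gathered}\tag{6}$$
Since $b$ is monotone, its flow does not decrease distances.

From now on, functions written without an argument are evaluated at $(s,Y_s)$. By (S1), $|V|\le2e^s$ and $\operatorname{tr}B\le e^{2s}$. Also $\mathbb E\operatorname{tr}B\le d$. For increasing convex $\phi$, Jensen's inequality gives
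$$\mathbb E\phi(|\zeta|)\le\mathbb E\phi(|G|),\qquad\mathbb E\langle\phi(|V|)\rangle\le\mathbb E\phi(2|G|).\tag{7}$$

Define
$$J_s=\int_{-\infty}^s\operatorname{tr}B,\qquad\Lambda_s=-\int_{-\infty}^s\nabla\!\cdot\hat b_r(\hat Y_r)\,dr,\qquad D_s=\Lambda_s+J_s .$$
Then $J=J_\tau$ and $\Lambda=\sup_{s\le\tau}\Lambda_s$. Liouville's formula gives
$$p_s(Y_s)=\gamma(Z)e^{-J_s},\qquad q_s(\hat Y_s)=\gamma(Z)e^{\Lambda_s},\qquad\mathbb ED_s=\mathcal H(\mu_t)-\mathcal H(\nu_t).\tag{8}$$
In particular, $\mathbb EJ=\mathcal H(p_\tau)-\mathcal H(\gamma)=I$. The left side of (4) equals $|\int_{-\infty}^s\mathbb E[w\cdot\zeta]|$, so (4) follows from (5) and (7).

Taking the gradient of $(\partial_s+b\cdot\nabla)\log p_s=-\operatorname{tr}B$ gives
$$\dot\zeta=c-B\zeta,\qquad\text{and hence}\qquad\mathbb E\sup_{s\le\tau}|\zeta|\le Cd^{3/2}\tau.\tag{9}$$
Finally, $\frac d{ds}(e^{-s}Y_s)=-e^{-s}\zeta$. So $x_1=\lim_{s\to\infty}e^{-s}Y_s$ exists almost surely, has law $P$, and satisfies
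$$Y_s-e^sx_1=\int_s^\infty e^{s-r}\zeta_r(Y_r)\,dr,\qquad \mathbb E|Y_s-e^sx_1|\le\sqrt d.\tag{10}$$

#### A.2. The squared covariance along a trajectory

**Lemma A.1.** *We have $\mathbb E\int_{-\infty}^\tau\operatorname{tr}B^2\le I$. Moreover,*
$$\mathcal R=\sup_{0\le s\le s'\le\tau}\Big|\int_s^{s'}(\operatorname{tr}B^2-\operatorname{tr}B)\Big|\qquad\text{satisfies}\qquad\|\mathcal R\|_{L^2}\le Cd^2\sqrt\tau\log\tau .$$

*Proof.* **Step 1: a weighted divergence.** Let
$$f=p_s^{-1}\nabla\!\cdot(p_sB\zeta)=\operatorname{tr}B-\operatorname{tr}B^2+c\cdot\zeta-\zeta^\top B\zeta .$$
By (9),
$$\operatorname{tr}B^2-\operatorname{tr}B=\tfrac12\tfrac d{ds}|\zeta|^2-f.\tag{11}$$
We have $\mathbb Ef=0$ and $\mathbb E|\zeta|^2\le d$, with equality at $s=-\infty$. Integrating (11) proves the first claim.

**Step 2: the gradient of $f$.** Formula (6) and $\nabla\zeta=\mathrm{Id}-B$ give $\nabla f=\langle\psi V\rangle$, where
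$$\psi=2|V|^2-2V^\top BV-V\cdot c+(|V|^2-\operatorname{tr}B-2)(V\cdot\zeta)-(V\cdot\zeta)^2 .$$
By (7), Hölder and conditional Jensen, $\mathbb E\langle\psi^2\rangle\le Cd^4$ and $\mathbb E[\zeta^\top B\zeta]\le Cd^2$.

**Step 3: a variance bound.** Fix $s_0$ and put $N_s=\int_{s_0}^sf$. The flow is invertible, so $N_s=n_s(Y_s)$ for a smooth function with $(\partial_s+b\cdot\nabla)n=f$. The vector $\xi=\nabla n_s(Y_s)$ starts at zero and solves $\dot\xi=\nabla f-B\xi$. Therefore
$$\tfrac d{ds}|\xi|^2=2\langle\psi\,(\xi\cdot V)\rangle-2\xi^\top B\xi\le\langle\psi^2\rangle-\xi^\top B\xi,$$
which gives $\int_{s_0}^s\xi^\top B\xi\le\int_{s_0}^s\langle\psi^2\rangle$.

All functions involved grow polynomially and $p_s$ has Gaussian tails. We may therefore integrate by parts:
$$\tfrac d{ds}\mathbb EN_s^2=2\int n_s\,\nabla\!\cdot(p_sB\zeta)\,dy=-2\mathbb E[\xi^\top B\zeta]\le\mathbb E[\xi^\top B\xi+\zeta^\top B\zeta].$$
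Hence $\mathbb EN_s^2\le Cd^4(s-s_0)$. By (11), the integral of $\operatorname{tr}B^2-\operatorname{tr}B$ over an interval of length $L\ge1$ has $L^2$ norm at most $Cd^2\sqrt L$.

**Step 4: the supremum.** We use the Rademacher–Menshov argument. Choose $m$ with $\tau\le2^m<2\tau$. Every subinterval of $[0,2^m]$ is a union of at most two dyadic intervals of each length $1,2,\dots,2^m$ and two pieces of unit intervals.

Bound each maximum by the square root of the sum of squares. The maximum over dyadic intervals of one length then has $L^2$ norm at most $Cd^2\sqrt\tau$. By (7), the same holds for the maximum of $\int|\operatorname{tr}B^2-\operatorname{tr}B|$ over unit intervals. Summing over the lengths completes the proof. ∎

We have $\|B\|^2\le\operatorname{tr}B^2$ and $(\operatorname{tr}B)^2\le d\operatorname{tr}B^2$. For $0\le s\le s'\le\tau$, Cauchy–Schwarz now yields
$$\int_s^\tau\|B\|\le\sqrt{(\tau-s)(J-J_s+\mathcal R)},\qquad J_{s'}-J_s\le d(s'-s)+\mathcal R.\tag{12}$$
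The second bound uses that $x^2\le a(x+\mathcal R)$ implies $x\le a+\mathcal R$.

#### A.3. Local geometry

**Lemma A.2.** *As $\sigma\to0$, the variable $J+\log P(\mathbb B(x_1,\sigma))$ is bounded in probability.*

*Proof.* By (8), it suffices to bound the ratio $p_\tau(Y_\tau)/P(\mathbb B(x_1,\sigma))$ above and below in probability. By (10), the event $|Y_\tau-x_1/\sigma|\le K$ has probability at least $1-\sqrt d/K$. On it, the ratio is at least $\min_{|h|\le K+1}\gamma(h)$.

Let $\gamma_K(y)=\sup_{|h|\le K}\gamma(y+h)$. The expectation of the ratio on the same event is at most
$$\sup_{x'}\int\gamma_K\Big(\frac{x-x'}\sigma\Big)\frac{P(dx)}{P(\mathbb B(x,\sigma))}.$$
Each cube of diameter $\sigma$ has mass at most one under $P(dx)/P(\mathbb B(x,\sigma))$. Summing over a grid of such cubes bounds the display by a constant depending on $d$ and $K$. Markov's inequality finishes the proof. ∎

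**Lemma A.3.** *With $\alpha_0$ as in Theorem 1,*
$$\sup_{s\le\tau}\Big(s_++2\int_s^\tau\|B\|\Big)\le\alpha_0\tau+o_{\mathbb P}(\tau).$$

*Proof.* Negative times contribute at most $1$, so take $s\ge0$.

Suppose $P$ has dimension at most $k$. Lemmas A.1 and A.2 give $J+\mathcal R\le k\tau+o_{\mathbb P}(\tau)$. The claim follows from (12), because for $k\ge1$
$$s+2\sqrt{k\tau(\tau-s)}\le s+\sqrt k\,(2\tau-s)\le2\sqrt k\,\tau .$$

For manifold data it suffices to prove $\mathbb E(\|B\|-1)_+\to0$ as $s\to\infty$. By the Lebesgue–Besicovitch differentiation theorem [17, Cor. 2.14], $P$-a.e. $x\in E_i$ is a $P$-density point of $E_i$. It is also a Lebesgue point, with positive value, of the density of $P|_{E_i}$. At such a point, the measures
$$P_{x,r}=P(x+r\,\cdot)/P(\mathbb B(x,r))$$
converge vaguely, as $r\to0$, to a multiple of Lebesgue measure on the tangent space.

It follows that $\sup_rP(\mathbb B(x,2r))/P(\mathbb B(x,r))<\infty$. Thus $P_{x,r}$ has polynomial volume growth, uniformly in $r$, and integrals of polynomials times Gaussians also converge.

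For $r=e^{-s}$, the matrix $B_s(e^sx+g)$ is the covariance of the probability measure proportional to $e^{-|g-y|^2/2}P_{x,r}(dy)$. It therefore converges to the orthogonal projection onto the tangent space. Since $Y_s$ has the law of $e^sX+G$ and $\|B\|$ is bounded in $L^2$, the claim follows. ∎

### B. The Certificate for Each Sample

#### B.1. The tracking lemma

Define
$$\Xi_\tau=\sup_{s\le\tau}\Big(D_s+s_++2\int_s^\tau\|B\|\Big).$$

**Lemma B.1.** *Let $\eta\in(0,\frac12)$. Outside an event of probability at most $\eta$, the inequality*
$$\Xi_\tau\le\log\frac1{\mathcal L(v)}-C\log\frac{d\tau}\eta$$
*implies, for all $s\le\tau$,*
$$|\hat Y_s-Y_s|\le\eta,\qquad\log\frac{q_s}{p_s}(\hat Y_s)\le D_s+2.\tag{13}$$

*Proof.* **Step 1: a tube around the exact trajectory.** Let $r=c_0\eta/(d^{3/2}\tau)$, with $c_0$ a small universal constant, and put $\omega=\langle(e^{r|V|}-1)|V|^2\rangle$. For $|h|\le r$, the reweighting formula and $\langle e^{h\cdot V}\rangle\ge1$ give
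$$\|B_s(y+h)\|\le\|\langle e^{h\cdot V}VV^\top\rangle\|\le\|B_s(y)\|+\omega_s(y).\tag{14}$$
By (7), $\mathbb E\omega\le Crd^{3/2}$. For $s\le0$ we also have $\omega\le Cre^{3s}$.

**Step 2: the exceptional event.** By (5), the random variable
$$Q=\int_{-\infty}^\tau e^{-s}\Big(\frac{p_s}{q_s}|w_s|^2\Big)(\hat Y_s)\,ds$$
has mean $\mathcal L(v)$. By Markov's inequality and (9), with probability at least $1-\eta$,
$$\int_{-\infty}^\tau\omega\le1,\qquad r\sup_{s\le\tau}|\zeta|\le1,\qquad Q\le3\mathcal L(v)/\eta .$$
We work on this event.

**Step 3: the density ratio.** Since $\nabla^2\log p_s\succeq-\mathrm{Id}$, whenever $|\hat Y_s-Y_s|\le r$ we have
$$\log p_s(\hat Y_s)\ge\log p_s(Y_s)-r|\zeta|-r^2/2 .$$
By (8), the second inequality in (13) holds at all such times.

**Step 4: no exit.** Suppose $|\hat Y_s-Y_s|$ first reaches $r$ at $s_*\le\tau$. Grönwall's inequality and (14) give
$$r\le e\int_{-\infty}^{s_*}\exp\Big(\int_s^\tau\|B\|\Big)|w_s(\hat Y_s)|\,ds .$$
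For $s\le s_*$, Step 3 and the definition of $\Xi_\tau$ give
$$\exp\Big(2\int_s^\tau\|B\|\Big)\le e^{\Xi_\tau+2-s_+}\frac{p_s}{q_s}(\hat Y_s).$$
Since $\int_{-\infty}^\tau e^{s-s_+}ds=1+\tau$, Cauchy–Schwarz yields $r^2\le e^{\Xi_\tau+4}(1+\tau)Q$. This contradicts the assumed bound on $\Xi_\tau$ when $C$ is large enough. ∎

The first inequality in (13) is exactly the event $\mathsf T_\eta$.

#### B.2. Proof of Theorem 2

For $s\ge0$, (12) gives $2\int_s^\tau\|B\|\le(\tau-s)+(J-J_s)+\mathcal R$. Alternatively, this integral is at most $2(\tau\int_0^\tau\operatorname{tr}B^2)^{1/2}$. Negative times add at most $1$. Hence
$$\Xi_\tau\le\Lambda+J+\tau+1+\min\Big\{\mathcal R,\ 2\Big(\tau\int_0^\tau\operatorname{tr}B^2\Big)^{1/2}\Big\}.$$
Lemma A.1 and Chebyshev's inequality bound the minimum by the first term of $\rho$, outside probability $\eta/2$. Apply Lemma B.1 with $\eta/2$. ∎

#### B.3. Proof of Corollary 1

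Since $\|B\|\le\operatorname{tr}B$, we have $\Xi_\tau\le\Lambda+2J+\tau$. Condition (2) gives $\Lambda\le\lambda(\tau+1)$, and (8) gives $J\le-\log p_\tau(Y_\tau)$.

For small $\sigma$, the $\tau$-neighborhood of $S/\sigma$ has volume at most $\sigma^{-k-1}$ and $p_\tau$-mass at least $1-\sigma$. So $p_\tau(Y_\tau)\ge\sigma^{k+2}$ outside probability $2\sigma$. Apply Lemma B.1 with $\eta=\sigma$. ∎

### C. Proof of Theorem 1

#### C.1. From average entropy to individual trajectories

Let $g=\alpha-\alpha_0$, fix an integer $n\ge5(d+\lambda)/g$, and put $s_i=i\tau/n$. Define
$$F_0=\{\Gamma>g\tau/5\},\qquad F_{i+1}=F_i\cup\{D_{s_{i+1}}>g\tau/5\}.$$
By (E2), $\mathbb P(F_0)\le5\kappa/g$. All error terms below are uniform in $v$.

**Step 1: samples outside $F_i$ track until $s_{i+1}$.** For $s\le0$ we have $D_s\le\lambda+1+\Gamma$. For $0\le s\le s'\le\tau$, the definition of $\Gamma$ and (12) give
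$$D_{s'}-D_s\le(d+\lambda)(s'-s)+\Gamma+\mathcal R .$$
Outside $F_i$, therefore,
$$\sup_{s\le s_{i+1}}D_s\le\tfrac35g\tau+\lambda+1+\mathcal R .$$
By Lemmas A.1 and A.3, it follows that $\Xi_{s_{i+1}}\le(\alpha-\frac25g)\tau+o_{\mathbb P}(\tau)$ there.

Apply Lemma B.1 with horizon $s_{i+1}$ and $\eta=1/\tau$. It shows that (13) holds up to time $s_{i+1}$ on an event $\mathcal G_i$ with
$$\mathbb P(\mathcal G_i^c)\le\mathbb P(F_i)+o(1).\tag{15}$$

**Step 2: expansion offsets little compression.** Let $s=s_{i+1}$. For any probability density $\pi$,
$$\mathbb E\log_+\frac\pi{q_s}(\hat Y_s)\le\mathbb E\frac\pi{q_s}(\hat Y_s)=1.\tag{16}$$
On $\mathcal G_i$, (13) gives $(D_s)_-\le2+\log_+(p_s/q_s)(\hat Y_s)$. This event contributes at most $3$ to $\mathbb E(D_s)_-$.

On $\mathcal G_i^c$, use $J_s\ge0$, $\gamma\le1$ and (8) to obtain $-D_s\le-\log q_s(\hat Y_s)$. Take $\pi(y)=c_de^{-ds}\exp(-e^{-s}|y|)$, where $c_d$ is the normalizing constant. Then
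$$(D_s)_-\le\log_+\frac\pi{q_s}(\hat Y_s)+d\tau+|\log c_d|+e^{-s}|\hat Y_s| .$$
The last term equals $|\hat x_t|/t$, whose mean is at most $2M$ by (E3). Combining (15) and (16),
$$\mathbb E(D_s)_-\le d\tau\,\mathbb P(F_i)+o(\tau).$$

**Step 3: the entropy budget.** By (8) and (E1), $\mathbb ED_s\le\kappa\tau$. Hence
$$\mathbb E(D_s)_+\le\kappa\tau+d\tau\,\mathbb P(F_i)+o(\tau).$$
Markov's inequality gives
$$\mathbb P(F_{i+1})\le\Big(1+\frac{5d}g\Big)\mathbb P(F_i)+\frac{5\kappa}g+o(1).$$
Since $n$ is fixed, iteration gives $\mathbb P(F_{n-1})\le C_1\kappa+o(1)$. Finally, $\mathcal G_{n-1}\subset\mathsf T_{1/\tau}$, so (15) proves the bound. ∎

#### C.2. Optimality of the exponent

Let $P$ be uniform on a cube with an edge parallel to $e_1$, and let $v$ be the exact field of $X+\sigma e_1$. Then $\hat x_t=x_t+t\sigma e_1$. Conditions (E1)–(E3) hold with $\kappa=\lambda=0$ and $M=2+\sqrt d$. Since $t_\sigma\sigma=1-t_\sigma$, the event $\mathsf T_\eta$ is empty for $\eta<1$.

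The error is $w_s(y)=\zeta_s(y)-\zeta_s(y-e^s\sigma e_1)$, and it involves only the first coordinate. As $p_s$ is log-concave, $0\preceq\nabla\zeta\preceq\mathrm{Id}$. Thus $|w_s|\le e^s\sigma\le1$.

If the first coordinate of $y$ lies in the scaled edge, at distance at least $\tau+1$ from its ends, the Gaussian tail bound gives $|w_s(y)|=O(e^{-\tau^2/2})$. The remaining points have $p_s$-mass $O(\tau e^{-s})$. By (5), $\mathcal L(v)=O(\tau^2\sigma^2)$, which is eventually below $\sigma^\alpha$ for every $\alpha<2$. ∎

### D. Collapsing Fields

#### D.1. Proof of Theorem 3

Write the hypothesis of the implication as $J\ge j$. Let $\Phi_s$ be the exact flow, so that $Y_s=\Phi_s(Z)$. Put
$$\delta=\frac\eta{8d},\qquad K=\frac{Cd^{3/2}\tau}\eta,\qquad\theta(s)=\int_0^{t}\beta .$$
We call $[\tau-\delta,\tau]$ the *window*. On it, $\theta\ge\Lambda_0$ and $e^{-s}\le2\sigma$.

**Step 1: the seeds.** Let $\Omega$ be the bounded open set of seeds satisfying $|Z|<K$, $J_{\tau-\delta}>j-1$, and
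$$|\zeta|+\operatorname{dist}(Y_s,e^sS)<K\quad\text{throughout the window}.$$
We have $\mathbb E(J-J_{\tau-\delta})\le d\delta$. Together with (9), (10) and Markov's inequality, this gives $\mathbb P(J\ge j,\ Z\notin\Omega)\le\eta/2$.

By Vitali's theorem, there are finitely many disjoint balls $\mathbb B(z_i,r_i)\subset\Omega$, with $r_i\le h$, that cover $\Omega$ up to probability $\eta/4$. For small $h$, the density $\gamma$ varies by a factor at most two on each ball. Passing to the inner balls $\mathbb B(z_i,(1-\delta)r_i)$ then loses probability at most $2d\delta=\eta/4$.

**Step 2: moving balls.** Set $\varrho(s)=0$ before the window and
$$1+\varrho(s)=(1+3\ell)^{(s-\tau+\delta)/\delta}$$
on it. Fix a vector $\omega$ with $1\le|\omega|\le2$, and put $a(s)=\varrho(s)\omega$. Define centers and radii
$$y_i(s)=\Phi_s(z_i)+a(s),\qquad r_i(s)=r_ie^{-\theta(s)/d}.$$
These balls stay disjoint, because $\Phi_s$ does not decrease distances.

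**Step 3: the field.** Let $\chi$ be a smooth, radial, nonincreasing cutoff supported in the unit ball. Take $\chi=1$ on $\mathbb B(0,1-\delta)$ and $|\nabla\chi|\le2/\delta$. For $\xi\in\mathbb R^d$, define
$$W_\xi(y)=\chi\xi+\frac{(y\cdot\nabla\chi)\xi-(\xi\cdot\nabla\chi)y}{d-1}.$$
Direct differentiation shows that $W_\xi$ is divergence-free. It equals $\xi$ on the inner ball and satisfies $|W_\xi|\le5|\xi|/\delta$.

Let $\chi_i(y)=\chi((y-y_i)/r_i(s))$ and $\xi_i=\dot y_i-b_s(y_i)$. Set $\hat b=b+w$, where
$$w_s(y)=\sum_i\chi_i(y)\Big[b_s(y_i)-b_s(y)-\frac{\dot\theta}d(y-y_i)\Big]+\sum_iW_{\xi_i}\Big(\frac{y-y_i}{r_i(s)}\Big).\tag{17}$$
Both $w$ and $\nabla w$ are $O(e^s)$ as $s\to-\infty$, so the corresponding $v$ satisfies (S2). On the $i$-th ball,
$$\nabla\!\cdot\hat b=(1-\chi_i)\operatorname{tr}B_s(y)-\chi_i\dot\theta-\nabla\chi_i\cdot\Big[b_s(y)-b_s(y_i)+\frac{\dot\theta}d(y-y_i)\Big]\ge-\dot\theta .$$
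The inequality holds because $b_s$ is monotone and $-\nabla\chi_i$ is a nonnegative multiple of $y-y_i$. Outside the balls, $\nabla\!\cdot\hat b\ge0$. By (5), this is the required divergence bound.

A seed $z$ in the $i$-th inner ball follows
$$\hat Y_s=y_i(s)+e^{-\theta(s)/d}(z-z_i).$$
For small $h$ it satisfies $|\hat Y_\tau-Y_\tau|\ge3\ell-1$. Hence $|\hat x_{t_\sigma}-x_{t_\sigma}|\ge\ell\sigma$.

**Step 4: the loss.** The first sum in (17) is bounded by $h(e^{2s}+\dot\theta)$, so its loss vanishes as $h\to0$. The second sum is zero before the window. On the window, $\xi_i=\xi(y_i)$, where
$$\xi(y)=\dot a-a+\zeta_s(y)-\zeta_s(y-a).$$
By uniform continuity, as $h\to0$ and uniformly on the window,
$$\sum_i|\xi_i|^2\int_{\mathbb B(y_i,r_i(s))}p_s\ \le\ e^{-\Lambda_0}\int_\Omega\big(|\xi|^2p_s\big)(\Phi_s(z)+a)\,dz+o(1).$$

Substitute $y=\Phi_s(z)+a$. The Jacobian is $e^{J_s}\ge e^{j-1}$. We also have
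$$|\zeta_s(y-a)|\le K,\qquad\int|\zeta_s|^2p_s\le K^2,\qquad|\dot a|+|a|\le C\delta^{-1}(1+\varrho)\log\ell .$$
Writing $m_s=\int_{\Phi_s(\Omega)+a(s)}p_s$, we obtain
$$\limsup_{h\to0}\mathcal L(v)\le\frac{C\log^2\ell}{\delta^4}\,\sigma e^{-\Lambda_0-j}\int_{\tau-\delta}^\tau\big[(1+\varrho)^2m_s+K^2\big]ds.\tag{18}$$
Since $m_s\le1$ and $1+\varrho\le4\ell$, the right side is at most
$$\Big(\frac{d\tau\log\ell}\eta\Big)^{C}\ell^2\sigma e^{-\Lambda_0-j}.$$
This is below $\mathcal L_0$ if the constant in the theorem is large enough. Choosing $h$ small proves the general statement.

**Step 5: thin supports.** Choose $\omega$ uniformly in the annulus $1\le|\omega|\le2$. Let $C'$ denote constants depending on $d$ and $C_0$.

The set $\Phi_s(\Omega)$ lies within distance $K$ of $e^sS$. For $\varrho\ge K$, thinness bounds its volume in any ball of radius $2\varrho$ by $C'K^2\varrho^{d-2}$. By Fubini, $\mathbb E_\omega m_s\le C'K^2/\varrho^2$. Thus, for every $\varrho$,
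$$\mathbb E_\omega[(1+\varrho)^2m_s]\le C'K^2 .$$
For some $\omega$, the integral in (18) is therefore at most $C'K^2$. This removes the factor $\ell^2$. ∎

**First moments.** For small $h$, we have $|\hat Y_s|\le|Z|+e^s+1$ before the window. On the window, $w$ vanishes outside $\mathbb B(0,K+e^\tau+6\ell+1)$, and $|b_s|\le e^s$. Hence $\mathbb E|\hat x_t|\le C(\sqrt d+\sigma K+\sigma\ell)$. So (E3) holds uniformly as $\sigma\to0$ when $\eta$ is fixed and $\ell=O(1/\sigma)$.

#### D.2. Proof of Corollary 2

Let $k_*=\alpha-\lambda-1$ and fix $\eta$. By Lemma A.2, $J/\tau\to k(x_1)$ in probability. Every $v\in\mathcal V_\sigma$ has $\Lambda\le\lambda(\tau+1)$.

By Theorem 2, outside probability $\eta+o(1)$, each seed with $k(x_1)<k_*$ tracks. Since $P(\partial A)=0$, such a seed ends in $A$ exactly when $x_1\in A$, up to a further probability $o(1)$. This proves the lower bound.

For the upper bound, choose $L$ with $A\subset\mathbb B(0,L-3)$. Apply the thin case of Theorem 3 with
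$$\beta(t)=\frac\lambda{1-t},\qquad\mathcal L_0=\sigma^\alpha,\qquad\ell=\frac L\sigma .$$
Then $\Lambda_0=\lambda\tau+O(1)$, and the error terms are $O(\log\tau)$. Outside probability $\eta+o(1)$, each seed with $k(x_1)>k_*$ is displaced by at least $L$ and misses $A$. The preceding paragraph governs the other seeds. Let $\sigma\to0$ and then $\eta\to0$. ∎

#### D.3. Proof of Proposition 1

The bound $\operatorname{tr}B\le e^{2s}$ gives
$$\dot{\mathcal H}(\mu_t)\le-\frac d{1-t}+\frac t{(1-t)^3}.$$
Choose $t_1\in(0,\frac12)$ with $t_1/(1-t_1)^3\le\eta$. Choose $\ell$ with $\mathbb P(|x_{t_\sigma}|\ge\ell\sigma-2)\le\eta/2$.

Apply Theorem 3 with exceptional probability $\eta/2$ and $\mathcal L_0=\eta/4$. Take $\beta$ to vanish on $[0,t_1]$, with $\Lambda_0$ so large that the hypothesis holds for every seed. The resulting field sends a set of seeds of probability at least $1-\eta$ outside $\mathbb B(0,2)$, along uniformly bounded trajectories. Its velocity $dy/dt$ is bounded.

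We now restore the average entropy using the far tail. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Add to $dy/dt$ the field
$$\frac3{t_1}\,\phi\Big(\frac{|y|}R\Big)y\quad\text{for }t\le t_1,\qquad e^{5R^2}\phi\Big(\frac{|y|}{10R}\Big)y\quad\text{for }t>t_1 .$$
For large $R$ this leaves the displaced seeds unchanged. The added divergence is nonnegative, so the entropy inequality holds on $[0,t_1]$.

For large $R$, seeds with $|Z|\ge3R$ reach $|y|\ge20R$ by time $t_1$ and remain there. After $t_1$ they add at least $d\,e^{5R^2}\mathbb P(|Z|\ge3R)$ to the entropy rate. This tends to infinity with $R$, so the inequality also holds after $t_1$.

Under the data path, $|y|\le|G|+1/\sigma$. The Gaussian tail bound shows that the $L^2$ norm of the added field tends to zero as $R\to\infty$. The total loss is therefore at most $\eta$ for large $R$. ∎

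## References

1. C. Maduabuchi. Entropy-controlled flow matching. arXiv:2602.22265.
2. Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
3. M. S. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
4. J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. TMLR, 2024.
5. A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
6. D. Huang, T. Li, J. Huang. Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.
7. S. Chakraborty, Q. Berthet, P. L. Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663.
8. R. Cont. Mimicking diffusion processes with differential equations, arXiv:2607.25685; Probability flow ODEs in score-based and reflected diffusion models, arXiv:2610.03846.
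9. Y. Huang, T. Transue, S.-H. Wang, W. Feldman, H. Zhang, B. Wang. Improving flow matching by aligning flow divergence. arXiv:2602.00869.
10. Z. M. Li, W. X. Chen, X. Cheng. Co-evolving paths and flows via path-flow alignment. arXiv:2610.08717.
11. G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math. 616, 2008.
12. P.-L. Lions, B. Seeger. Transport equations and flows with one-sided Lipschitz velocity fields. arXiv:2306.13288.
13. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
14. H. Kamkari, B. L. Ross, R. Hosseinzadeh, J. C. Cresswell, G. Loaiza-Ganem. A geometric view of data complexity: efficient local intrinsic dimension estimation with diffusion models. NeurIPS, 2024.
15. C. M. Dafermos. The second law of thermodynamics and stability. Arch. Rational Mech. Anal. 70, 1979.
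16. J.-G. Liu, R. L. Pego, D. Slepčev. Least action principles for incompressible flows and geodesics between shapes. Calc. Var. Partial Differential Equations 58, 2019.
17. P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.
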